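# Ghosts in the prefilter: how far from an edge does thresholding go wrong?

Claude

*Autonomous unpublished manuscript*

## Abstract

The preprocessed Yaroslavsky filter has a risk guarantee whenever its prefilter is uniformly accurate beyond some distance from the edges. This paper determines that distance for thresholding prefilters on $n\times n$ cartoon images. For Haar wavelets it is about $1/n$. For curvelets it has exact order $(\sqrt{\log n}/n)^{2/5}$: a rectangle with one ragged corner can cause an error of constant size in a flat region about $n^{3/5}$ pixels from any edge. We call such an error a ghost, and show that a better transform cannot avoid it. Every tight frame that is near-optimally sparse for $C^\beta$ edges, $1<\beta\le2$, produces ghosts at distance $n^{-2/(3\beta-1)}$, up to logarithmic factors in size and distance. The exponent is sharp for every $\beta$.

## 1 Introduction

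This paper studies where the errors of a thresholding denoiser can be located. The question comes from the preprocessed Yaroslavsky (PY) filter of Salmon, Willett and Arias-Castro [1], which averages nearby noisy pixels having similar values in a prefiltered image. Their risk bound needs a prefilter that is accurate at every pixel farther than $\widetilde h$ from the edges, and it contains $\widetilde h$ as an additive term. They verify this condition for linear filters and leave it open for wavelet and curvelet thresholding, which are the prefilters that work best in their experiments.

Curvelets resolve smooth edges better than wavelets, so one might expect them to allow a smaller $\widetilde h$. The opposite is true. This leads us to ask whether *any* transform can be both well adapted to smooth edges and local near rough ones. The main contributions are the following:

- **An obstruction.** Sparsity for smooth edges forces ghosts at an explicit distance from Lipschitz edges (Theorem 1). We assume nothing about the shape, frequency support or redundancy of the frame elements.
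- **Sharp deviation bounds.** For curvelets we prove upper and lower bounds on $\widetilde h$ that match up to constants (Theorem 2). These also show that the obstruction has the right exponent.

Sup-norm bounds for wavelet shrinkage of smooth functions are classical [6, 7]. Thresholded wavelet expansions converge almost everywhere [8], while thresholded Fourier series can diverge [9]. The sparsity theory of directional frames [3, 4, 12] controls errors in $L^2$, and we know of no earlier sharp result on how far these errors reach. Our mechanism resembles the streaks that a nonlinear function of line integrals creates in tomography [13]. The proofs borrow the families of edge bumps used in minimax and entropy lower bounds [10, 11], and Lindeberg's replacement method.

Section 2 sets up the problem and Section 3 defines the prefilters. Section 4 proves the general obstruction, and Section 5 treats curvelets.

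## 2 Problem formulation

We observe
$$y_i=f(x_i)+\varepsilon_i,\qquad i\in\{1,\dots,n\}^2, \tag{1}$$
where the $x_i$ are the pixel centers of $[0,1]^2$ and the $\varepsilon_i$ are independent $\mathcal N(0,\sigma^2)$. A function and its vector of samples share a symbol. Unless marked otherwise, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the unnormalized Euclidean ones on $\mathbb R^{n\times n}$.

**Definition 1 (Cartoon class [1, 2])** *For $\alpha\ge1$, the class $\mathcal F=\mathcal F(\alpha,C_0)$ consists of the $[0,1]$-valued functions $f_\Omega\mathbb 1_\Omega+f_{\Omega^c}\mathbb 1_{\Omega^c}$. Both pieces are $\alpha$-Hölder with constant $C_0$, and they differ by at least $1/C_0$ on $\partial\Omega$. The set $\Omega\subset(0,1)^2$ is the image of the unit disc under a $C_0$-bi-Lipschitz map.*

We count the border of the image as an edge, and write $\Sigma=\partial\Omega\cup\partial[0,1]^2$. A prefilter $\widetilde f$ satisfies the *deviation bound* if, for every $f\in\mathcal F$, with probability at least $1-\delta$,
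$$|\widetilde f_i-f_i|^2\le M\quad\text{for all } i \text{ with } \operatorname{dist}(x_i,\Sigma)\ge\widetilde h. \tag{2}$$
Apart from the treatment of the border, this is condition (12) of [1]. When $M=o(1)$, the mean square error guarantee given there for the PY filter is $\widetilde h+\delta+(\sigma^2/n^2)^{\alpha/(\alpha+1)}$. Our lower bounds concern pixels near the center of the image, so the border plays no role in them.

Throughout, $\beta\in(1,2]$ is fixed. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $\beta$ unless stated otherwise.

## 3 Thresholding prefilters

A *dictionary* is a finite family of unit vectors $\psi_\lambda\in\mathbb R^{n\times n}$, $\lambda\in\Lambda$, with weights $\mu_\lambda>0$ such that
$$\sum_\lambda\mu_\lambda\langle g,\psi_\lambda\rangle^2\le\|g\|^2\quad\text{for all } g. \tag{3}$$
This covers orthonormal bases, tight frames, their cycle-spun versions [14], and subfamilies of these. A *thresholding rule* is an odd measurable function $S$ with $S(v)=0$ for $|v|\le1$ and $|S(v)-v|\le1$ for all $v$. Hard and soft thresholding are examples. The prefilter is
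$$\widetilde f=\sum_\lambda\mu_\lambda\,\kappa\sigma\,S\Big(\frac{\langle y,\psi_\lambda\rangle}{\kappa\sigma}\Big)\psi_\lambda,\qquad \kappa\ge2\sqrt{2\log(n^2+|\Lambda|)}. \tag{4}$$
Put $\tau=\kappa\sigma/n$ and $\zeta_\lambda=\langle\varepsilon,\psi_\lambda\rangle/(\kappa\sigma)$. The law of $\zeta$ does not depend on $\sigma$. By a union bound, for large $n$,
$$\mathcal E=\{\max|\zeta_\lambda|\le\tfrac12\}\quad\text{and}\quad\mathcal E'=\{\max|\zeta_\lambda|\le\tfrac34\}$$
have probabilities at least $1/2$ and $1-n^{-2}$, respectively. On $\mathcal E'$,
$$|S(v+\zeta_\lambda)-v|\le7\min(|v|,1)\quad\text{for all } v. \tag{5}$$

**Example 1 (Haar wavelets)** Let $n$ be a power of two. By (5), the wavelets of side $L$ contribute $O(\tau/L)$ to the error at a pixel. If $L\le\widetilde h/2$, their supports miss $\Sigma$ and they also contribute $O(L)$. Summing over dyadic $L$ gives (2) with $M=O(\tau+\tau^2/\widetilde h^2)$ and $\delta=n^{-2}$, with or without cycle spinning. So $\widetilde h\gg\tau$ suffices. This is the standard argument of [6], applied locally.

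**Sparsity for smooth edges:** We measure sparsity by the ideal risk of [5], adding the energy that the dictionary misses:
$$\mathcal I(g,t)=\frac1{n^2}\Big[\sum_\lambda\mu_\lambda\min\big(\langle g,\psi_\lambda\rangle^2,t^2\big)+\|g\|^2-\sum_\lambda\mu_\lambda\langle g,\psi_\lambda\rangle^2\Big].$$
The last two terms form a positive semidefinite quadratic form, which vanishes for tight frames. Hence $\mathcal I(g-g',t)\le2\mathcal I(g,t)+2\mathcal I(g',t)$.

Fix a smooth cutoff $0\le\chi\le1$, equal to one within distance $1/20$ of the center of the square and to zero beyond distance $1/10$. Let $\mathcal G_\beta$ consist of the images
$$\chi(x)\,\mathbb 1\{x\cdot\omega\le u+\varphi(x\cdot\omega^\perp)\},\qquad |\omega|=1,\ u\in\mathbb R,$$
where $|\varphi|,|\varphi'|\le1/100$ and $|\varphi'(s)-\varphi'(s')|\le|s-s'|^{\beta-1}$.

**Definition 2 (Sparse dictionary)** *For $A\ge2$, a dictionary is $(\beta,A)$-sparse if*
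$$\mathcal I(g,t)\le A\big[(t/n)^{2\beta/(\beta+1)}+1/n\big]\quad\text{for all } g\in\mathcal G_\beta,\ t>0.$$

The first term is the minimax rate for $C^\beta$ edges at noise level $t$ [10], and the second allows for sampling error. Thus Definition 2 is the usual notion of optimal sparsity, up to the factor $A$.

**Curvelets:** We use the real Parseval frame $(\gamma_\lambda)$ of $L^2(\mathbb R^2)$ constructed in [4], with anisotropy parameter $1/\beta$. The case $\beta=2$ has the parabolic scaling of the usual curvelets [3].

At scale $j\ge0$, put $w=2^{-j}$ and $L=w^{1/\beta}$. There are $\asymp L/w$ equally spaced directions $\omega$. For each direction, the centers $x_\lambda$ form a lattice with spacing $w$ along $\omega$ and $L$ across it. The Fourier transforms are smooth bumps adapted to wedges, so $c\le\|\gamma_\lambda\|_{L^2}\le1$ and, for every $k$,
$$|\gamma_\lambda(x)|+w|\nabla\gamma_\lambda(x)|\le\frac{C_k}{\sqrt{wL}}\Big(1+\frac{|(x-x_\lambda)\cdot\omega|}{w}+\frac{|(x-x_\lambda)\cdot\omega^\perp|}{L}\Big)^{-k}. \tag{6}$$
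For $j\ge1$ the frequencies have size $\asymp1/w$. Therefore $\gamma_\lambda=w\operatorname{div}F_\lambda$, with $|F_\lambda|$ bounded by the right side of (6).

To discretize, let $\bar g$ be the step function with pixel values $g_i$, extended by zero. Define $g_\lambda\in\mathbb R^{n\times n}$ by $\langle g,g_\lambda\rangle=n\int\bar g\,\gamma_\lambda$. The *curvelet dictionary* has $\psi_\lambda=g_\lambda/\|g_\lambda\|$ and $\mu_\lambda=\|g_\lambda\|^2\le1$, over the indices with $w\ge1/n$, $|x_\lambda|\le n$ and $g_\lambda\ne0$. It satisfies (3). The prefilter (4) thresholds the curvelet coefficients of $\bar y$, synthesizes, and averages over pixels.

## 4 Ghosts in sparse dictionaries

### 4.1 Main result

**Theorem 1** *Fix $\sigma_0>0$, and let $C_0$ be sufficiently large, depending only on $\alpha$. There are $c,C>0$, depending only on $\beta$, such that the following holds for all large $n$. Take any $(\beta,A)$-sparse dictionary and any thresholding rule, with $A,\kappa\le n^c$. Then there are a noise level $\sigma\le\sigma_0$, an image $f\in\mathcal F$ and a square $Q$ with*
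$$\operatorname{dist}(Q,\Sigma)\ge A^{-C}(\kappa\sigma_0/n)^{2/(3\beta-1)},$$
*such that, with probability at least $1-n^{-c}$,*
$$\max_{x_i\in Q}|\widetilde f_i-f_i|\ge A^{-C}.$$

**Remark 1** If $A$ and $\kappa$ are $n^{o(1)}$, then no bound (2) that is uniform in $\sigma\le\sigma_0$ can have $\delta\le1/2$, $M\le n^{-\epsilon}$ and $\widetilde h\le n^{-2/(3\beta-1)-\epsilon}$, for any $\epsilon>0$. In the construction $f=1/2$ on $Q$, so clipping $\widetilde f$ to $[0,1]$ does not help.

**Remark 2** The exponent has a simple explanation. An element of width $w$ and length $L=w^{1/\beta}$ that crosses a tooth of side $w$ has a coefficient of order $w^2/\sqrt{wL}$. This equals $\tau$ when $L=\tau^{2/(3\beta-1)}$. About $L/w$ such elements pass through a point at distance $L$, each with amplitude $w/L$. Their contributions cancel in the exact expansion. We arrange three rows of teeth so that the cancellation fails after thresholding.

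### 4.2 Two consequences of sparsity

Let $m$ be a positive integer and $K$ a power of two. For $x\in\mathbb R^2$ and integers $a,b$, define the *cell*
$$Q_x(a,b)=x+\tfrac mn\big((a+b,b)+[0,1)^2\big).$$
It contains $m^2$ sample points. We call $a$ its diagonal and $b$ its row. For $1\le v\le K$ put $\theta_v=1+v/K$, and for an integer $u$ define the digital line
$$\ell(u,v)=\{(a,\,u+\lfloor\theta_va\rfloor):1\le a\le K\}.$$
Let $U'\subset U$ be the discs of radii $1/200$ and $1/100$ about the center of the square.

The seminorm
$$\|g\|_*=\Big(\sum_\lambda\mu_\lambda\langle g,\psi_\lambda\rangle^4\Big)^{1/4}$$
is at most $\|g\|$. It is comparable to $\|g\|$ only if $g$ correlates well with individual dictionary elements. Define
$$G_q(x,v)=\max_\Delta\frac{\|\Delta\|_*^4}{m^4K^2},$$
where $\Delta$ ranges over combinations, with coefficients in $[-1,1]$, of the indicators of the cells $Q_x(a,b)$ on the lines $\ell(u,v)$ with $|u|\le q$.

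The first lemma says that a sparse dictionary correlates with long thin tubes.

**Lemma 1** *Let the dictionary be $(\beta,A)$-sparse. Put $L=Km/n$, $q=\lceil nL^\beta/m\rceil$ and $R=\lceil CA^{(\beta+1)/(\beta-1)}\rceil$. If $L\le c$, $q\ge CR^{3/2}$ and $m\ge CAR$, then $\int_{U'}G_q(x,v)\,dx\ge c$ for every $v$.*

*Proof:* Take $z$ within distance $1/400$ of the center, and put $z_k=z+kL(1+\theta_v,\theta_v)$ for $0\le k\le k_0$. Choose $k_0\asymp1/L$ so that all these points lie in $U'$.

Fix a smooth nonzero bump $0\le\varphi_0\le1$ supported in $[1/4,3/4]$. Start from the straight edge through the $z_k$. Over each segment $[z_k,z_{k+1}]$, displace it in the normal direction by $(j/R)c_1L^\beta\varphi_0$, where $\varphi_0$ is rescaled to the segment and the level $j\in\{0,\dots,R\}$ may depend on $k$. For small $c_1$, every choice of levels gives an image in $\mathcal G_\beta$.

Let $e_{kj}$ be the indicator of the layer between levels $j-1$ and $j$ over segment $k$. The layers are disjoint. Their boundaries have length $O(L)$ and $nL^\beta/R$ is large, so
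$$\|e_{kj}\|^2\asymp Y:=n^2L^{\beta+1}/R.$$

Let $g=\sum_k\xi_ke_{kj_k}$, with independent uniform signs $\xi_k$ and levels $j_k\in\{1,\dots,R\}$. This is a difference of two images in $\mathcal G_\beta$, and $\|g\|^2\asymp n^2L^\beta/R$. Define $t$ by $(t/n)^{2\beta/(\beta+1)}=c_2L^\beta/(AR)$. The hypotheses make this quantity at least $1/n$. For small $c_2$, sparsity then gives $n^2\mathcal I(g,t)\le\|g\|^2/2$, that is,
$$\sum_\lambda\mu_\lambda\big(\langle g,\psi_\lambda\rangle^2-t^2\big)_+\ge\|g\|^2/2.$$
Since $(s^2-t^2)_+\le s^4/(4t^2)$, we obtain $\|g\|_*^4\ge2t^2\|g\|^2$.

For a unit vector $\psi$, independence gives
$$\mathbb E\langle g,\psi\rangle^4\le\sum_k\mathbb E\langle e_{kj_k},\psi\rangle^4+3\big(\mathbb E\langle g,\psi\rangle^2\big)^2.$$
Disjointness of the layers gives $\mathbb E\langle g,\psi\rangle^2=R^{-1}\sum_{k,j}\langle e_{kj},\psi\rangle^2\lesssim Y/R$. Summing over the dictionary and using (3),
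$$\sum_k\mathbb E\|e_{kj_k}\|_*^4\ge(2t^2-CY/R)\,\mathbb E\|g\|^2.$$
Now $t^2\asymp YA^{-1-1/\beta}R^{-1/\beta}$, so the choice of $R$ ensures $t^2\ge CY/R$. Hence the average over $k$ of $\max_j\|e_{kj}\|_*^4$ is $\gtrsim Y^2/R\asymp q^2m^4K^2/R^3$.

Replace $e_{kj}$ by the indicator $\Delta$ of the cells $Q_{z_k}(a,b)$ contained in that layer. For small $c_1$ these cells lie on the lines with $|u|\le q$. The difference is supported within $2m/n$ of the boundary of the layer, so $\|e_{kj}-\Delta\|_*^4\le\|e_{kj}-\Delta\|^4\lesssim m^4K^2$. As $q\ge CR^{3/2}$, the average of $G_q(z_k,v)$ over $k$ is at least one. Integrating over $z$ finishes the proof. ∎

The second lemma says that a randomly placed polygon activates few of the elements located near it.

**Lemma 2** *Let the dictionary be $(\beta,A)$-sparse. Let $P$ be a polygon with at most 20 sides such that $\chi=1$ on $x+P$ for all $x\in U$. Let $Z$ be a Borel set of diameter at most $L$, where $L\ge1/n$. Then, for large $n$,*
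$$\int_U\sum_\lambda\mu_\lambda\|\psi_\lambda\mathbb 1_{x+Z}\|^2\,\mathbb 1\{|\langle\chi+\mathbb 1_{x+P},\psi_\lambda\rangle|>2\}\,dx\lesssim AnL\log^4n.$$

*Proof:* Let $\Psi$ be the even convex function equal to $s^2$ for $|s|\le1$ and to $2|s|-1$ otherwise. For $|s|\le n$ we have $\Psi(s)\lesssim\sum_t\min(s^2,t^2)/t$, summed over dyadic $1\le t\le n$. Since $2\beta/(\beta+1)>1$, sparsity gives
$$\sum_\lambda\mu_\lambda\Psi(\langle\chi\mathbb 1_H,\psi_\lambda\rangle)\lesssim An \tag{7}$$
for every half-plane $H$. We count the whole plane as a half-plane.

We next approximate $\mathbb 1_P$ by a mixture of half-planes. By triangulation and inclusion–exclusion, $\mathbb 1_P$ is a combination of $O(1)$ half-plane indicators and functions $\operatorname{sgn}(uv)$. Here $u,v$ are affine with unit gradients and vanish at a vertex of $P$. We use the identity
$$\operatorname{sgn}(uv)=\frac2{\pi^2}\int_0^\infty\big(\log|u+sv|-\log|u-sv|\big)\frac{ds}s.$$
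Restrict $s$ to $[n^{-8},n^8]$, and replace $\log|z|$ by $\log\max(|z|,n^{-16})$. Where $n^{-4}\le|u|,|v|\le2$, the first change costs $O(n^{-4})$ and the second costs $O(n^{-16}/|u|)$. For $|z|\le4n^8$, the truncated logarithm equals
$$\log n^{-16}+\int_{n^{-16}}^{4n^8}\mathbb 1\{|z|>s'\}\,ds'/s'.$$

So there is a signed measure $\varpi$ on half-planes, of total variation $1\le V\lesssim\log^2n$, such that
$$\Big\|\chi+\mathbb 1_{x+P}-\int\chi\mathbb 1_{x+H}\,d\varpi(H)\Big\|\le1,$$
unless a sample point lies within $n^{-4}$ of one of $O(1)$ lines translated by $x$. The exceptional $x$ have measure $O(n^{-2})$. The integrand in the lemma is $O(n^2)$ by (3), so they contribute $O(1)$.

For the other $x$, Jensen's inequality bounds the indicator in the lemma by
$$V\int\Psi(\langle\chi\mathbb 1_{x+H},\psi_\lambda\rangle)\,d|\varpi|(H).$$
For each $H$, integrate over $x$ first in the direction of $\partial H$. This leaves $x+H$ unchanged, and the integral of $\|\psi_\lambda\mathbb 1_{x+Z}\|^2$ along a line is at most $L$. Applying (7) gives the bound $CV^2LAn$. ∎

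### 4.3 Constructing the ghost

**Proposition 1** *Let the dictionary be $(\beta,A)$-sparse, and let $n$ be large enough that $\kappa\sigma_0\ge16$. Suppose that $Km/n\le c$ and that, for some $q\le K$ and $0<\eta\le1$,*
$$\int_{U'}G_q(x,v)\,dx\ge\eta(2q+1)^4\quad\text{for every } v.$$
*Suppose also that*
$$B:=\kappa\sigma_0\sqrt K/m\ge C\eta^{-5},\qquad Am\log^4n\le c\,\eta^{10}K. \tag{8}$$
*Then there are $\sigma\le\sigma_0$, $f\in\mathcal F$ and a cell $Q$ with $\operatorname{dist}(Q,\Sigma)\gtrsim\eta Km/n$ for which the following holds. With probability at least $1-CB^6/(\eta^6K)$, the average of $\widetilde f-f$ over $Q$ has absolute value $\gtrsim\eta^3/B^2$.*

*Proof:* Put $T=\kappa\sigma_0/m=B/\sqrt K$. Write $c_\lambda(g)=\langle g,\psi_\lambda\rangle/m$ and $p_\lambda(Q)=c_\lambda(\mathbb 1_Q)$. The vectors $\mathbb 1_Q/m$ in one grid are orthonormal, so
$$\sum_Qp_\lambda(Q)^2\le1,\qquad\sum_\lambda\mu_\lambda p_\lambda(Q)^2\le1.$$
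Let $J\asymp1/\eta$ be a power of two with $J\eta$ a large constant, and put $D=K/(8J)$. By (8), $D$ is a positive integer. We ignore the null set of $x$ for which a sample point lies on the boundary of a cell.

*Step 1: averaging over noise levels makes the rule cubic.* Let $\bar S_\lambda(v)=\mathbb E[S(v+\zeta_\lambda)\mid\mathcal E]$. The conditional law of $\zeta_\lambda$ is symmetric. So $\bar S_\lambda$ is odd, vanishes on $[-1/2,1/2]$, and satisfies $(v-1)_+\le\bar S_\lambda(v)\le v+1$ for $v\ge0$.

Fix a smooth even function $0\le W\le1$, equal to one on $[-1/2,1/2]$ and supported in $[-1,1]$. Define
$$\Phi_\lambda(z)=\int_0^1sT\,\bar S_\lambda\Big(\frac z{sT}\Big)\,sW(s)\,ds=\frac{z^3}{T^2}\int_{1/2}^\infty\frac{\bar S_\lambda(v)}{v^4}\,W\Big(\frac z{vT}\Big)\,dv.$$
The second expression follows by substituting $v=|z|/(sT)$. It shows that
$$|\Phi_\lambda'''|\lesssim T^{-2}\ \text{ everywhere},\qquad\Phi_\lambda'''=6k_\lambda T^{-2}\ \text{ on }[-T/4,T/4], \tag{9}$$
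where $k_\lambda=\int_{1/2}^\infty\bar S_\lambda(v)v^{-4}dv\in[1/6,5]$. If $X_Q$ denotes the average of $\widetilde f$ over $Q$, then (4) gives
$$\Theta(f,Q):=\sum_\lambda\mu_\lambda\Phi_\lambda(c_\lambda(f))\,p_\lambda(Q)=\int_0^1\mathbb E_{f,\,\sigma=s\sigma_0}[X_Q\mid\mathcal E]\,sW(s)\,ds. \tag{10}$$

*Step 2: separated collinear cells are correlated.* From now on, $\ell$ ranges over the $K^2$ lines with $1\le u,v\le K$. Let $\mathcal A$ be the set of $\mathbf a=(a_1,\dots,a_4)$ with $1\le a_1<\dots<a_4\le K$ and all gaps at least $8D$. Let $Q_{\ell,r}$ be the cell of $\ell$ in diagonal $a_r$, and put
$$\Gamma(\ell,\mathbf a)=\sum_\lambda\mu_\lambda k_\lambda\prod_{r=1}^4p_\lambda(Q_{\ell,r}).$$
We claim that
$$\int_U\sum_{\ell,\mathbf a}|\Gamma(\ell,\mathbf a)|\,dx\gtrsim\eta K^4. \tag{11}$$

Define $G(x,\ell)$ like $G_q$, using the single line $\ell$. By the triangle inequality, $G_q(x,v)\le(2q+1)^3\sum_{|u|\le q}G(x,\ell(u,v))$. Changing $u$ amounts to a small translation of $x$. Hence $\int_UG(x,\ell)\,dx\ge\eta$ for every $\ell$.

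Take a maximizer $\Delta$ for $G(x,\ell)$ and split it into $J$ blocks of $8D$ consecutive diagonals. Keep either the even or the odd blocks, retaining at least half of $\|\Delta\|_*$. For the retained blocks $\Delta_j$, put
$$z_j=c_\lambda(\Delta_j)/\sqrt K,\qquad s_k=\sum_jz_j^k.$$
Cauchy–Schwarz gives $s_2\le1/J$. By (3), both $\sum_\lambda\mu_\lambda s_1^2$ and $\sum_\lambda\mu_\lambda s_2$ are at most one. Newton's identity gives
$$24\sum_{j_1<\dots<j_4}z_{j_1}\cdots z_{j_4}=s_1^4-6s_1^2s_2+3s_2^2+8s_1s_3-6s_4\ge s_1^4-10s_1^2s_2-7s_2^2.$$
Multiply by $\mu_\lambda k_\lambda$, sum over $\lambda$, and expand the blocks into cells. This yields
$$24K^{-2}\sum_{\mathbf a}|\Gamma(\ell,\mathbf a)|\ge G(x,\ell)/96-85/J.$$
Summing over $\ell$ and integrating proves (11).

*Step 3: the images.* Fix $x\in U$, $\mathbf a\in\mathcal A$ and a cell $Q$ in diagonal $a_4$. For each $v$, at most one line passes through $Q$. Divide these lines into at most $16J^2$ *fans*. Within a fan, the values of $v$ lie in one interval of $D$ consecutive integers and in one residue class modulo $2J$.

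For two lines of a fan, the heights $u+\theta_va$ differ by less than one at $a_4$. At $a_r$, for $r\le3$, they therefore differ by more than $(2J/K)8D-1=1$ and by less than $D$. So the lines of a fan meet diagonal $a_r$ in distinct cells. Their rows lie in an interval $I_r$ of $2D$ consecutive integers starting at a multiple of $D$.

Along any line the row increases by at least $8D$ from $a_r$ to $a_{r+1}$. Thus $I_1<I_2<I_3$, and at least $6D$ rows separate $Q$ from $I_3$. There are $O(J^3)$ possible triples $I=(I_1,I_2,I_3)$.

The *teeth* are the cells $Q_x(a_r,b)$ with $b\in I_r$ and $r\le3$. In their natural order, they increase strictly in both Cartesian coordinates. For each tooth, take the rectangle that has the same upper left corner and has lower right corner $x+(1/50,-1/50)$. This rectangle overlaps no other tooth. Given a sign $\xi_{Q'}$ for each tooth $Q'$, let $\Omega_\xi$ be the union of the rectangles with the teeth of sign $-1$ removed.

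The set $\Omega_\xi$ is a union of rectangles containing a common square of side $1/100$. It is therefore star-shaped with respect to a disc of fixed radius. Its radial function is Lipschitz and bounded below, so its interior is a bi-Lipschitz image of the disc with an absolute constant. Thus
$$f_\xi=\tfrac12(\chi+\mathbb 1_{\Omega_\xi})=f_*+\tfrac14\sum_{Q'}\xi_{Q'}\mathbb 1_{Q'}$$
belongs to $\mathcal F$, where $f_*$ depends only on $(x,\mathbf a,I)$. Moreover $f_\xi=1/2$ on $Q$, and $\operatorname{dist}(Q,\Sigma)\ge6Dm/n\gtrsim\eta Km/n$.

Let $\Xi$ be the supremum of $|\mathbb E[X_Q\mid\mathcal E]-1/2|$ over all these configurations and all $\sigma\le\sigma_0$. By (10),
$$|\Theta(f_\xi,Q)-\Theta(f_{\xi'},Q)|\le\Xi\quad\text{for all }\xi,\xi'. \tag{12}$$

*Step 4: changing the lines one at a time.* Fix a fan, and let $\epsilon_\ell\in\{\pm1\}$ be the sign of $\Gamma(\ell,\mathbf a)$. Each line of the fan has its own three teeth. Draw their signs uniformly subject to having product $-\epsilon_\ell$, independently across lines. Give all other teeth independent uniform signs. Then change the prescribed products to $+\epsilon_\ell$, one line at a time.

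The change at $\ell$ increases $\mathbb E\Theta$ by $2\epsilon_\ell\,\mathbb E[\xi_1\xi_2\xi_3\Theta]$, where in the last expectation the three signs of $\ell$ are unconstrained. For independent $\upsilon_r$ uniform on $[-1,1]$,
$$\mathbb E\Big[\xi_1\xi_2\xi_3\,\Phi\Big(z+\tfrac14\sum_r\xi_rp_r\Big)\Big]=\frac{p_1p_2p_3}{64}\,\mathbb E\,\Phi'''\Big(z+\tfrac14\sum_r\upsilon_rp_r\Big).$$
Adding the changes and using (12), we obtain
$$32\,\Xi\ge\sum_{\ell\in\text{fan}}\epsilon_\ell\sum_\lambda\mu_\lambda\prod_{r=1}^4p_\lambda(Q_{\ell,r})\ \mathbb E\,\Phi_\lambda'''(X_{\ell\lambda}). \tag{13}$$
Here $X_{\ell\lambda}=c_\lambda(f_*)+\frac14\sum_{Q'}\xi'_{Q'}p_\lambda(Q')$. The variables $\xi'_{Q'}$ are centered, uncorrelated and bounded by one, because three signs with a prescribed product are pairwise independent.

Put
$$\nu_\lambda(a)^2=\sum_{0\le b\le4K}p_\lambda(Q_x(a,b))^2,\qquad\rho_\lambda^2=\sum_{a=1}^K\nu_\lambda(a)^2.$$
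Then $\rho_\lambda\le1$ and $\sum_\lambda\mu_\lambda\rho_\lambda^2\lesssim K^2$. By Markov's inequality,
$$\mathbb P(|X_{\ell\lambda}|>T/4)\le\mathbb 1\{|c_\lambda(f_*)|>T/8\}+\frac2T\sum_{r\le3}\nu_\lambda(a_r).$$
Two cells whose diagonals differ by at least $8D$ lie on $O(J)$ common lines. So Cauchy–Schwarz gives
$$\sum_\ell\prod_{r=1}^4|p_\lambda(Q_{\ell,r})|\lesssim J\prod_{r=1}^4\nu_\lambda(a_r).$$

Insert (9) into (13), and sum over the $O(J^2K^5)$ choices of $\mathbf a$, $Q$ and the fan. Each pair $(\ell,\mathbf a)$ occurs exactly once. Since $T^2=B^2/K$,
$$C\,\Xi\,B^2J^2K^4\ge\sum_{\ell,\mathbf a}|\Gamma(\ell,\mathbf a)|-CJ(E_1+E_2), \tag{14}$$
where
$$E_1=\frac1T\sum_{\mathbf a,\lambda}\mu_\lambda\prod_{r=1}^4\nu_\lambda(a_r)\sum_{r\le3}\nu_\lambda(a_r),\qquad E_2=\sum_{\mathbf a,I,\lambda}\mu_\lambda\prod_{r=1}^4\nu_\lambda(a_r)\,\mathbb 1\{|c_\lambda(f_*)|>T/8\}.$$

*Step 5: the error terms.* Since $\sum_a\nu_\lambda(a)\le\sqrt K\rho_\lambda$,
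$$E_1\lesssim T^{-1}K^{3/2}\sum_\lambda\mu_\lambda\rho_\lambda^5\lesssim K^4/B.$$

For $E_2$, put $N(x,\mathbf a,I)=\sum_\lambda\mu_\lambda\rho_\lambda^2\,\mathbb 1\{|c_\lambda(f_*)|>T/8\}$. Straightening the three rows of teeth gives
$$f_*=\tfrac12(\chi+\mathbb 1_{x+P})+g.$$
Here $P$ is a polygon with at most 20 sides that does not depend on $x$, and $g$ is bounded by one and supported on $O(K)$ cells.

By (3), the indices with $|c_\lambda(g)|>T/16$ have total weight $O(K/T^2)=O(K^2/B^2)$. The other indices counted in $N$ satisfy $|\langle\chi+\mathbb 1_{x+P},\psi_\lambda\rangle|>\kappa\sigma_0/8\ge2$. Also $\rho_\lambda\le\|\psi_\lambda\mathbb 1_{x+Z}\|$ for a fixed set $Z$ of diameter $O(Km/n)$. Lemma 2 therefore gives
$$\int_UN\,dx\lesssim K^2/B^2+AKm\log^4n.$$
By Cauchy–Schwarz,
$$E_2^2\lesssim\Big(J^3\sum_\lambda\mu_\lambda\rho_\lambda^6\Big)\sum_{\mathbf a,I}N\lesssim J^3K^2\sum_{\mathbf a,I}N.$$
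Consequently,
$$\int_UJ(E_1+E_2)\,dx\lesssim J^4K^4\Big(\frac1B+\sqrt{\frac{Am\log^4n}K}\Big).$$
By (8), this is an arbitrarily small multiple of $\eta K^4$. Integrating (14) and using (11) gives $\Xi\gtrsim\eta^3/B^2$. Fix $\sigma$, $f$ and $Q$ attaining this bound up to a factor of two.

*Step 6: concentration.* We have $X_Q=(\kappa\sigma/m)\sum_\lambda\mu_\lambda p_\lambda(Q)S_\lambda$, where $S_\lambda=S(\langle y,\psi_\lambda\rangle/\kappa\sigma)$ has variance at most 4. Expand each $S_\lambda$ in normalized Hermite polynomials of the standard Gaussian $\kappa\zeta_\lambda$. In degree $k\ge1$, their covariance matrix is $(\langle\psi_\lambda,\psi_{\lambda'}\rangle^k)$.

The matrix $(\sqrt{\mu_\lambda\mu_{\lambda'}}\langle\psi_\lambda,\psi_{\lambda'}\rangle^k)$ has norm at most one. For $k=1$ this is (3), and an entrywise product with a correlation matrix does not increase the norm. Hence
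$$\operatorname{Var}X_Q\le T^2\sum_\lambda\mu_\lambda p_\lambda(Q)^2\operatorname{Var}S_\lambda\le4T^2.$$
Since $\mathbb P(\mathcal E)\ge1/2$, also $|\mathbb E[X_Q\mid\mathcal E]-\mathbb EX_Q|\le3T$. Chebyshev's inequality, with $T^2=B^2/K$, completes the proof. ∎

### 4.4 Proof of Theorem 1

Take $R$ from Lemma 1, and put
$$q_0=CR^{3/2},\qquad\eta=cq_0^{-4},\qquad B_0=C\eta^{-5},\qquad\tau_0=\kappa\sigma_0/n.$$
The numbers $q_0$, $1/\eta$ and $B_0$ are at most $A^C$. Set $m=\lfloor\kappa\sigma_0\sqrt K/B_0\rfloor$ and $L=Km/n$. Then
$$nL^\beta/m\asymp K^{(3\beta-1)/2}(\tau_0/B_0)^{\beta-1}.$$
Choose the power of two $K$ so that the left side is at least $q_0$ and is $O(q_0)$. This gives
$$L\asymp q_0^{3/(3\beta-1)}(\tau_0/B_0)^{2/(3\beta-1)}.$$

If $A,\kappa\le n^{c}$ with $c$ small, then $K$ and $m$ equal $n^{2(\beta-1)/(3\beta-1)}$ and $n^{(\beta-1)/(3\beta-1)}$, up to arbitrarily small powers of $n$. So the conditions of Lemma 1 and Proposition 1 hold for large $n$, with $B\asymp B_0$. The proposition gives a ghost of size $\gtrsim\eta^3/B_0^2\ge A^{-C}$ at distance $\gtrsim\eta L\ge A^{-C}\tau_0^{2/(3\beta-1)}$, with probability at least $1-n^{-c}$. ∎

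## 5 Sharp bounds for curvelets

In this section $\kappa\asymp\sqrt{\log n}$, and
$$r=\max\big(\tau^{2/(3\beta-1)},\,n^{-1/\beta}\big).$$
For fixed $\sigma$ and large $n$, the first term is the larger.

**Theorem 2** *The curvelet dictionary is $(\beta,C\log n)$-sparse. For any thresholding rule and all large $n$, the following hold.*

*(i) For every $\sigma>0$ and $r\le\widetilde h\le1/2$, the deviation bound (2) holds with $\delta=n^{-2}$ and $M=C'r/\widetilde h$. The constant $C'$ depends only on $\beta$ and $C_0$.*

*(ii) Fix $\sigma>0$ and a sufficiently large $C_0$. There is an $f\in\mathcal F$ such that, with probability at least $1-n^{-c}$, some pixel at distance at least $cr$ from $\Sigma$ has $|\widetilde f_i-f_i|\ge c$.*

**Remark 3** For $\beta=2$ and fixed $\sigma$, we can have $M=o(1)$ when $\widetilde h\gg(\sqrt{\log n}/n)^{2/5}$, and we cannot when $\widetilde h\le c(\sqrt{\log n}/n)^{2/5}$. So the guarantee that [1] gives with a curvelet prefilter is no better than $n^{-2/5}$. For comparison, linear filtering alone has risk of order $n^{-2/3}$ on $\mathcal F$ [2].

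**Remark 4** The sparsity statement and part (i) show that the exponent in Theorem 1 cannot be improved for any $\beta$.

*Proof:* For an image $g$ in $\mathcal F$ or $\mathcal G_\beta$, write $\theta_\lambda=\int\bar g\,\gamma_\lambda$. The function $\bar g$ is bounded and has total variation $O(1)$. Its energy at frequencies above $1/w$ is therefore $O(w)$, and so is $\sum\theta_\lambda^2$ over the scales finer than $w$. By (6), the indices with $|x_\lambda|>n$ and $w\ge n^{-6}$ have total energy $O(n^{-k})$ for every $k$.

*Sparsity.* We use the following result of [4, Section 4]. Consider functions $f_0+f_1\mathbb 1_{\mathcal B}$ supported in $[0,1]^2$, where $\mathcal B$ is star-shaped, and $f_0$, $f_1$ and the radius function of $\mathcal B$ have bounded $C^\beta$ norms. Uniformly over this class, the $k$th largest curvelet coefficient is $O((k^{-1}\log k)^{(\beta+1)/2})$ for $k\ge2$.

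Every $g\in\mathcal G_\beta$ has this form, since its edge can be closed up outside the support of $\chi$. Also $\|\bar g-g\|_{L^2}^2\lesssim1/n$. Since $\mu_\lambda\le1$,
$$\mathcal I(g,t)\le\sum_{\text{all }\lambda}\min\big(\theta_\lambda^2,(t/n)^2\big)+\sum_{\lambda\notin\Lambda}\theta_\lambda^2\lesssim(t/n)^{2\beta/(\beta+1)}\log n+1/n$$
for $t\ge1$. The case $t<1$ follows by monotonicity.

*Part (i).* Constants here may depend on $C_0$. Take $g=f$, and let $\widehat\theta_\lambda$ be the thresholded coefficient, set to zero outside $\Lambda$. The error $\widetilde f_i-f_i$ is the average of $\sum_\lambda(\widehat\theta_\lambda-\theta_\lambda)\gamma_\lambda$ over pixel $i$. On $\mathcal E'$, (5) gives $|\widehat\theta_\lambda-\theta_\lambda|\le7\min(|\theta_\lambda|,\tau)$ for $\lambda\in\Lambda$.

The indices with $w<n^{-6}$ or $|x_\lambda|>n$ contribute $O(n^{-2})$, by Cauchy–Schwarz and the energy bounds above. Let $x$ lie in pixel $i$, and split the remaining scales at $L_1=\sqrt{r\widetilde h}$.

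A scale with $L>L_1$ has $w\ge1/n$. By (6), it contributes at most
$$7\tau\sum_\lambda|\gamma_\lambda(x)|\lesssim\tau\,\frac Lw\,\frac1{\sqrt{wL}}\le(r/L)^{(3\beta-1)/2}.$$
The sum over these scales is $O(r/L_1)=O(\sqrt{r/\widetilde h})$.

At a scale with $L\le L_1$, use $|\theta_\lambda|\le w\int|F_\lambda|\,d|\nabla\bar f|$. The directions have spacing $\asymp w/L$, so
$$\sum_\omega(1+|z\cdot\omega|/w)^{-2}\lesssim1+L/(|z|+w).$$
Summing (6) over centers and then over directions gives
$$\sum_\lambda|\theta_\lambda\gamma_\lambda(x)|\lesssim\int\Big(\frac1L+\frac1{|x-x'|+w}\Big)\Big(1+\frac{|x-x'|}L\Big)^{-4}d|\nabla\bar f|(x').$$

Split the measure $|\nabla\bar f|$ into the jumps caused by $\Sigma$ and the rest, and consider the disc of radius $s$ about $x$. The first part has mass $O(s)$ there, and none if $s<\widetilde h/2$. The second part has mass $O(s^2+s/n)$, because the two pieces of $f$ are Lipschitz. A dyadic decomposition bounds the integral by
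$$C\big[(L/\widetilde h)^3+L+n^{-1}\log n\big].$$
There are $O(\log n)$ such scales. Their sum is $\lesssim(L_1/\widetilde h)^3+L_1+n^{-1}\log^2n\lesssim\sqrt{r/\widetilde h}$. This proves (i).

*Part (ii).* We verify the hypothesis of Proposition 1 with a constant $\eta$. At a fine scale $(w,L)$, take $m=\lfloor c_1nw\rfloor$ and $K$ with $C_1L\le Km/n<2C_1L$.

Given $x\in U'$ and $v$, choose a curvelet whose long axis is within angle $O(w/L)$ of $\ell(0,v)$. Take its center within $O(w)$ of the midpoint of that line in the transverse direction, and within $O(L)$ along it. Identify each cell with the union of its pixels.

By (6), for small $c_1$, replacing $\gamma_\lambda$ by its cell averages changes it by at most a tenth of its $L^2$ norm. For large constants $C_1$ and $q$, discarding the cells outside the lines $|u|\le q$ changes it by at most another tenth. The resulting function has $L^2$ norm $\gtrsim1$ and is $O((wL)^{-1/2})$ pointwise, so its $L^1$ norm is $\gtrsim\sqrt{wL}$. Let $\Delta$ be its sign. Since $\mu_\lambda\le1$,
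$$\|\Delta\|_*\ge|\langle\Delta,g_\lambda\rangle|\gtrsim n\sqrt{wL}\asymp m\sqrt K.$$
Thus $G_q(x,v)\gtrsim1$, and $\eta$ can be taken constant.

Given $\sigma_0$, put $\tau_0=\kappa\sigma_0/n$. Then $B\asymp\tau_0L^{-(3\beta-1)/2}$. Choose the scale so that $B$ lies between two sufficiently large constants, which makes $L\asymp\tau_0^{2/(3\beta-1)}$. For large $n$, condition (8) holds with $A=C\log n$. Proposition 1 gives a ghost of size $\gtrsim1$ at distance $\gtrsim\tau_0^{2/(3\beta-1)}$, at some noise level $\sigma'\le\sigma_0$.

The images in the proposition lie in $\mathcal F(1,C)$ for an absolute constant $C$. Part (i) therefore rules out such a ghost unless $\sigma'\ge c_3\sigma_0$, where $c_3$ does not depend on $\sigma_0$.

Now take $\sigma_0=\sigma/c_3$, and multiply both the image and the noise by $\sigma/\sigma'\in[c_3,1]$. The prefilter (4) is multiplied by the same factor. The noise level becomes $\sigma$, and the jump remains at least $c_3/2$. This proves (ii). ∎

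## 6 Conclusion

Thresholding in a fixed frame has a sharp trade-off between sparsity for smooth edges and locality near Lipschitz edges. Near-optimal sparsity for $C^\beta$ edges forces errors out to distance about $n^{-2/(3\beta-1)}$, which grows from the wavelet value $n^{-1}$ to the curvelet value $n^{-2/5}$. For a general frame, the ghost we construct has size $A^{-C}$ and occurs at some noise level below a prescribed one. For curvelets it has constant size at every fixed noise level.

These results settle the deviation bounds left open in [1], for thresholds as in (4). They do not show that the PY filter itself performs badly with a curvelet prefilter, since ghosts may occupy few pixels. They show that, for any frame with the sparsity of curvelets, its performance cannot be explained by polynomially small uniform errors away from the edges.
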